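# The Strength of Resolution for Querying Guarded Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolution decides Boolean conjunctive query answering over the guarded and the loosely guarded fragments. We determine how short its proofs can be when an equality-free theory and query are fixed, the data varies, and no ordering or selection is imposed. Every such problem has an equivalent formulation, obtained by adding (loosely) guarded clauses, on which resolution with factoring is polynomially equivalent to Extended Frege on a polynomial-size grounding. With the separation rule, using a fresh definer each time, it becomes polynomially equivalent to the quantified propositional calculus G, and to full first-order logic with predicate definitions.

This formulation is optimal: no set of loosely guarded clauses and query clauses that gives the same answers has superpolynomially shorter refutations. We also give a guarded problem for which resolution with boundedly many variables per clause and bounded term depth needs exponential size in every such formulation, on datasets where the optimal formulation has polynomial-size refutations.

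## 1. Introduction

A query over a knowledge base is answered by proving it from the rules and the data. Given a theory $\Sigma$, a set $\mathcal D$ of ground atoms and a Boolean conjunctive query (BCQ) $q$, one has to show that $\Sigma\cup\mathcal D\models q$. We consider equality-free theories in the guarded fragment (GF) and the loosely guarded fragment (LGF).

Zheng and Schmidt [20, 21] translate $\Sigma$ and $\lnot q$ into a set $N$ of loosely guarded clauses and query clauses, which we call a *specification*. They refute $N\cup\mathcal D$ using resolution, factoring and the separation rule **Sep**, which divides a clause in two by means of a fresh predicate symbol. One motivation for their approach is that non-ground clauses avoid the cost of grounding.

Termination and completeness do not tell us how much is gained in this way. For fixed $N$, is non-ground resolution stronger than propositional reasoning on the ground instances? Is **Sep** only a convenience for normalising queries? Could a cleverer guarded theory, or a stronger first-order calculus, do much better? We answer these questions by identifying the calculi with standard systems of proof complexity.

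There are three difficulties. First, resolution has no extension rule, and a fixed specification has only finitely many predicates. We show that a query clause can carry an entire Boolean formula, with factoring in the role of substitution. Second, a definer introduced by **Sep** has just one sufficient condition and one necessary condition. We show that one application to the right query clause nevertheless yields a fully usable quantifier. Third, two specifications may give the same answers for unrelated reasons. Using structural Ramsey theory, we show that their agreement always has short propositional proofs.

### Contributions

Throughout, specifications are fixed, the dataset varies, and inferences are not restricted by an ordering or by selection. From any specification $N$ we construct in polynomial time a specification $N^*\supseteq N$ that gives the same answers and has these properties (Theorem 7.1).

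1. Resolution with factoring on $N^*$ is polynomially equivalent to Extended Frege (EF) on the grounding of $N$.
2. With **Sep**, it is polynomially equivalent to the quantified propositional calculus G on that grounding.
3. On $N^*$, resolution polynomially simulates resolution on *every* specification that gives the same answers. With **Sep**, it polynomially simulates full first-order logic on every such specification.

So proving a superpolynomial lower bound for resolution on $N^*$ is the same problem as proving one for EF on the grounding. Moreover, for guarded querying, **Sep** can replace arbitrary first-order lemmas at polynomial cost.

For one guarded problem we also prove two unconditional exponential lower bounds (Theorem 7.2). One shows that the passage from $N$ to $N^*$ cannot be omitted. The other holds for all equivalent specifications, once the number of variables per clause and the term depth are bounded.

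### Related Work

Resolution decision procedures for GF and LGF are due to Ganzinger and de Nivelle [10] and de Nivelle and de Rijke [15]. They were extended to queries in [20, 21], using the separation rule of [17]. Navarro and Voronkov [14] separate non-ground from ground resolution exponentially on function-free clause sets. Egly [9] simulates resolution calculi for quantified Boolean formulas by first-order resolution. In both works the non-ground clauses change with the instance.

The closest precedent for item 1 is the theorem of Pitassi and Urquhart [16] that the Hajós calculus for non-3-colourability is equivalent to EF. We use Buss's observation [7] that substituting truth constants is as strong as general substitution. Replacing quantifiers by nested function definitions follows Skelley [18].

Our gluing of models resembles the translation of guarded queries into disjunctive Datalog in [6]. Barsukov, Pinsker and Rydval [3] use Ramsey theory to turn containment in guarded monotone SNP into a local recolouring. We adapt that idea to loosely guarded clauses and extract proofs from it. We know of no earlier characterisation of these first-order calculi by EF and G, and of no earlier optimality theorem for guarded specifications.

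## 2. Preliminaries

Clauses are equality-free finite sets of literals, taken up to renaming of variables. We often write them as $A_1\land\dots\land A_m\Rightarrow B_1\lor\dots\lor B_n$. A term is *compound* if it is neither a variable nor a constant. An expression is *flat* if it has no compound term, and *simple* if it has no nested compound terms. A clause is *covering* if each of its compound terms contains all its variables.

**Definition 2.1** (after [20]). A *query clause* is a flat negative clause. A *loosely guarded clause* is a simple, covering clause in which any two variables, possibly equal, occur together in a negative flat literal. It is *guarded* if it is ground or one negative flat literal contains all its variables. A *specification* is a finite set of loosely guarded clauses and query clauses.

Fix a finite *data signature* of predicates and constants, included in the signature of every specification. A *dataset* is a finite set of flat ground atoms built from the data signature and from *individuals*, which are constants that occur in no specification. Two specifications are *equivalent* if they are consistent with the same datasets. The clausification in [20] turns an LGF theory $\Sigma$ and a BCQ $q$ into a specification $N$ such that $\Sigma\cup\mathcal D\models q$ iff $N\cup\mathcal D$ is unsatisfiable.

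### The calculi

Below, $\sigma$ is a most general unifier of the atoms $A$ and $B$.

- **Res**: from variable-disjoint $C\lor A$ and $D\lor\lnot B$, derive $(C\lor D)\sigma$.
- **Fact**: from $C\lor A\lor B$, derive $(C\lor A)\sigma$.
- **Sep**: from $C\lor D$, where each of $C,D$ has a variable not in the other, derive $\lnot d(\bar x)\lor C$ and $d(\bar x)\lor D$. Here $\bar x$ lists the shared variables and the *definer* $d$ is fresh.

These are the rules of [20] without ordering and selection. It does not matter whether **Sep** deletes its premise, since the premise is a resolvent of the conclusions. The *size* of a derivation is its number of symbols, with the instantiated premises written out.

A proof for $\mathcal D$ in the system $\mathrm R(N)$ is a refutation of $N\cup\mathcal D$ by **Res** and **Fact**. The system $\mathrm{RS}(N)$ also allows **Sep**. A proof in $\mathrm{FO}(N)$ derives a contradiction from $N\cup\mathcal D$ in a standard Hilbert calculus for first-order logic with equality, where new predicates may be introduced by explicit definitions.

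We write $P\le P'$ if a polynomial-time algorithm turns $\mathcal D$ and a $P$-proof for $\mathcal D$ into a $P'$-proof for $\mathcal D$. We write $P\equiv P'$ if this holds in both directions. The algorithm may depend on the specifications.

We use Frege, constant-depth Frege and EF in their usual sense [8]. EF is polynomially equivalent to Frege with the substitution rule [8, 12]. G is the sequent calculus with cut for quantified Boolean formulas [13].

## 3. From clausal sets to propositional formulas

Let $N$ be a specification. Let $K$ be the set of constants in its signature, which we may assume non-empty. Let $w\ge1$ bound the arities and the number of variables per clause.

A *description* of a set $X$ of at most $w$ individuals is a set of flat ground atoms and of query clauses with at most $w$ variables, all with constants from $K\cup X$. Up to renaming there are finitely many descriptions. By Herbrand's theorem we can therefore fix $k\ge1$ with the following property: whenever $N\cup\theta$ is unsatisfiable for a description $\theta$ of $X$, its ground instances over $K\cup X$ of term depth at most $k$ are unsatisfiable.

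For a set $Y$ of individuals, an *atom over $Y$* is a ground atom of term depth at most $k$ with constants from $K\cup Y$. Let $\mathrm{Gr}(Y)$ consist of the ground instances of $N$ all of whose atoms are over $Y$. If $\Delta$ is the set of individuals of $\mathcal D$, the *grounding* is
$$\mathrm{Gr}(N,\mathcal D)=\mathrm{Gr}(\Delta)\cup\mathcal D .$$
It has polynomial size, and we read it as a propositional formula. A proof in $\mathrm{EF}(N)$ or $\mathrm G(N)$ is an EF proof or a G proof of its negation.

A satisfying assignment of the grounding describes a small model of $N$ in a local way. For a constant $m\geq 1$ put
$$U_Y=K\cup Y\cup\{(X,i): X\subseteq Y,\ |X|\le w,\ 1\le i\le m\},\qquad U=U_\Delta .$$

**Theorem 3.1.** *For every specification $N$ there is an $m$ such that one can compute from $\mathcal D$, in polynomial time, constant-size propositional formulas $\langle P(\bar e)\rangle$ and $\langle f(\bar e)=e\rangle$, for all predicates $P$, function symbols $f$ and elements $\bar e,e$ of $U$, with the following properties.*

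- *(L1) Under every assignment they describe a structure on $U$ in which constants and individuals denote themselves. If $\bar e$ lies in $U_Y$, they mention only atoms over $Y$, and $\langle f(\bar e)=e\rangle$ is $0$ for $e\notin U_Y$.*
- *(L2) If $\bar e$ lies in $K\cup\Delta$, then $\langle P(\bar e)\rangle$ is the atom $P(\bar e)$.*
- *(L3) If an assignment satisfies $\mathrm{Gr}(Y)$, the substructure it describes on $U_Y$ is a model of $N$.*

*In particular, $N\cup\mathcal D$ and $\mathrm{Gr}(N,\mathcal D)$ are equisatisfiable.*

The proof is in Appendix A. We use the theorem through a principle that we call *locality*. Any bounded number of elements of $U$ lie in some $U_Y$ with $|Y|$ bounded. If a constant-size statement about $U_Y$ holds whenever the structure on $U_Y$ is a model of $N$, then by (L3) it follows from $\mathrm{Gr}(Y)$. Since $\mathrm{Gr}(Y)$ has constant size, the statement has a constant-size Frege derivation from it.

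## 4. Equivalent specifications have interchangeable groundings

Equivalence compares only the answers given by two specifications. Their auxiliary predicates and Skolem functions may have nothing in common. Even so, one grounding can be interpreted in the other.

**Theorem 4.1.** *Let $N,N'$ be specifications such that every dataset consistent with $N$ is consistent with $N'$. From $\mathcal D$ one can compute in polynomial time a substitution $\rho$ of constant-depth formulas for the atoms of $\mathrm{Gr}(N',\mathcal D)$, and constant-depth Frege derivations of $C\rho$ from $\mathrm{Gr}(N,\mathcal D)$ for all $C\in\mathrm{Gr}(N',\mathcal D)$.*

*Consequently, if $N$ and $N'$ are equivalent, then $\mathrm{EF}(N)\equiv\mathrm{EF}(N')$ and $\mathrm G(N)\equiv\mathrm G(N')$.*

The value of $\rho(A)$ depends only on a fixed order of the individuals and on the short queries that the individuals of $A$ satisfy in the model of Theorem 3.1. Ramsey theory shows that some such rule is always correct (Lemmas B.1–B.2). Taking $N'=N$ shows that the choice of $k$ is immaterial.

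## 5. EF and G simulate the first-order calculi

A derivation is *$\ell$-bounded* if each of its clauses, including the instantiated premises, has at most $\ell$ variables and term depth at most $\ell$.

**Theorem 5.1.** *Let $N$ be a specification.*

1. $\mathrm R(N)\le\mathrm{EF}(N)$.
2. $\mathrm{RS}(N)\le\mathrm{FO}(N)\le\mathrm G(N)$.
3. *For fixed $\ell$, an $\ell$-bounded $\mathrm R(N)$-proof translates in polynomial time into a constant-depth Frege refutation of $\mathrm{Gr}(N,\mathcal D)$.*

*Items 1 and 3 remain true if clauses may also be instantiated freely in the signature of $N\cup\mathcal D$, which covers negative factoring and condensation.*

The proofs, in Appendix C, evaluate each line of a first-order derivation in the small model. Guardedness is what keeps this model small in the presence of Skolem functions.

## 6. Handling Boolean formulas as query clauses

### The specification $N^*$

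All predicates introduced here are new, as are the constants $0,1$. Let $a,b,c$ range over $\{0,1\}$ and $\circ$ over $\{\land,\lor,\to\}$. For a clause $E$, let $\widehat E$ be $E$ with $\lnot\mathit{Bool}(x)$ added for each of its variables $x$.

The fixed set $\mathcal B$ contains the bookkeeping clauses

- (B0) $\mathit{Bool}(c)$; $\ \mathit{Bool}_1(x)\land\mathit{Bool}_2(x)\Rightarrow\mathit{Bool}(x)\lor H(x)$; $\ \mathit{Bool}(x)\Rightarrow\mathit{Bool}_i(x)$ for $i=1,2$; $\ \lnot H(x)$.

It also contains $\widehat E$ for each of the following clauses $E$.

- (B1) $\mathit{Is}_c(c)$; $\ \mathit{Pair}(c,y)$; $\ \mathit{Pair}(y,y)$.
- (B2) $\mathit{Pair}(x,y)\Rightarrow\mathit{Gate}_\circ(x,y,0)\lor\mathit{Gate}_\circ(x,y,1)$.
- (B3) $\mathit{Gate}_\circ(x_1,x_2,z)\Rightarrow\mathit{Is}_0(x_i)\lor\mathit{Is}_1(x_i)$ for $i=1,2$.
- (B4) $\mathit{Gate}_\circ(x,y,z)\land\mathit{Is}_a(x)\land\mathit{Is}_b(y)\land\mathit{Is}_c(z)\Rightarrow\bot$ whenever $c\ne a\circ b$.
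- (B5) $\mathit{Ne}(x,y)\Rightarrow\mathit{Is}_0(x)\lor\mathit{Is}_1(x)$; $\ \mathit{Ne}(x,y)\land\mathit{Is}_c(x)\Rightarrow\mathit{Is}_{1-c}(y)$; $\ \mathit{Is}_c(x)\Rightarrow\mathit{Ne}(x,1-c)$.

A guarded clause cannot assign truth values to all ground atoms. For each predicate $P$ we therefore use a predicate $P^\diamond$, which marks the atoms that may matter, and a predicate $\mathit{Val}_P$ for their values.

- (I1) $P(\bar x)\Rightarrow P^\diamond(\bar x)$, for data predicates $P$.
- (I2) $\gamma^\diamond\Rightarrow A^\diamond$, for each clause of $N$ and each positive literal $A$ in it. Here $\gamma$ is the conjunction of the atoms of its negative flat literals, and $\diamond$ is applied to all predicates.
- (I3) $P^\diamond(\bar x)\Rightarrow\mathit{Val}_P(\bar x,0)\lor\mathit{Val}_P(\bar x,1)$.
- (I4) $P^\diamond(\bar x)\land\mathit{Val}_P(\bar x,v)\land\mathit{Bool}(v)\land\mathit{Is}_1(v)\Rightarrow P(\bar x)$.
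- (I5) $P^\diamond(\bar x)\land\mathit{Val}_P(\bar x,v)\land\mathit{Bool}(v)\land\mathit{Is}_0(v)\land P(\bar x)\Rightarrow\bot$.

**Definition 6.1.** $N^*$ consists of $N$, $\mathcal B$ and (I1)–(I5).

The clauses (I2) are (loosely) guarded whenever the clauses they come from are. All other new clauses are guarded. So $N^*$ is a specification, and if $N$ consists of guarded clauses and query clauses, so does $N^*$.

### Res and Fact handle connectives

We regard propositional variables as first-order variables. For a Boolean formula $A$ we define a conjunction $V_A(v)$, read as "$A$ has value $v$":
$$
\begin{aligned}
V_t(v)&=\mathit{Gate}_\land(t,t,v) &&\text{if $t$ is a variable, $0$ or $1$},\\
V_{P(\bar t)}(v)&=\mathit{Val}_P(\bar t,v) &&\text{if $P(\bar t)$ is a ground atom},\\
V_{A\circ B}(v)&=V_A(u)\land V_B(u')\land\mathit{Gate}_\circ(u,u',v) &&\text{with new \emph{inner} variables $u,u'$}.
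\end{aligned}
$$
Put $[A{:}c]=V_A(u)\land\mathit{Is}_c(u)$, with $u$ new. Then the query clause $[A{:}0]\Rightarrow\bot$ says that $A$ is valid. A cut on $A$ is simulated by removing its gates one at a time (Lemma D.3).

### Sep handles quantifiers

Let $A^\circ$ be $B[0/z]\land B[1/z]$ if $A=\forall zB$, and $B[0/z]\lor B[1/z]$ if $A=\exists zB$. Expanding all quantifiers in this way takes exponential space. Instead we derive the query clause
$$V_{A^\circ}(v)\land V_{A^\circ}(v')\land\mathit{Ne}(v,v')\Rightarrow\bot\tag{1}$$
and separate its first conjunct from the rest. This gives
$$V_{A^\circ}(v)\Rightarrow d(\bar y,v),\qquad\quad d(\bar y,v)\land V_{A^\circ}(v')\land\mathit{Ne}(v,v')\Rightarrow\bot .\tag{2}$$
The first clause makes $d$ hold of the correct value, and the second excludes the wrong value. So the single atom $d(\bar y,v)$ can serve as $V_A(v)$ (Lemma D.5).

**Theorem 6.2.** *For every specification $N$, the specification $N^*$ is equivalent to $N$, and*
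$$\mathrm{EF}(N)\le\mathrm R(N^*),\qquad \mathrm G(N)\le\mathrm{RS}(N^*).$$
*The second simulation applies **Sep** only to query clauses.*

The proof is in Appendix D.

## 7. Querying GF and LGF

We can now combine Sections 4–6.

**Theorem 7.1.** *For every specification $N$,*
$$\mathrm R(N^*)\equiv\mathrm{EF}(N),\qquad \mathrm{RS}(N^*)\equiv\mathrm{FO}(N^*)\equiv\mathrm G(N).$$
*Moreover, $\mathrm R(N')\le\mathrm R(N^*)$ and $\mathrm{FO}(N')\le\mathrm{RS}(N^*)$ for every specification $N'$ equivalent to $N$.*

*Proof.* Theorems 5.1, 4.1 and 6.2 give
$$\mathrm R(N')\le\mathrm{EF}(N')\le\mathrm{EF}(N)\le\mathrm R(N^*),$$
$$\mathrm{FO}(N')\le\mathrm G(N')\le\mathrm G(N)\le\mathrm{RS}(N^*)\le\mathrm{FO}(N^*).$$
Taking $N'=N^*$ closes both chains. ∎

This strength depends both on the added clauses and on derivations that are not bounded.

**Theorem 7.2.** *There are a function-free guarded specification $N_0$ and, for infinitely many $n$, datasets $\mathcal D_n$ with $O(n)$ facts, such that:*

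1. *$\mathcal D_n$ has $\mathrm R(N_0^*)$-proofs of polynomial size.*
2. *For every specification $N'$ equivalent to $N_0$ and every $\ell$, there is an $\varepsilon>0$ such that $\ell$-bounded $\mathrm R(N')$-proofs for $\mathcal D_n$ have size at least $2^{n^\varepsilon}$ for large $n$.*
3. *All $\mathrm R(N_0)$-proofs for $\mathcal D_n$ have size $2^{\Omega(n)}$.*

The proof is in Appendix E. Bounds on variables and depth are what make the procedures of [10, 15, 20] terminate. Item 2 allows any data-independent preprocessing that produces an equivalent specification. It does not cover definers introduced after the data has been read.

## 8. Discussions and open problems

Every BCQ over an equality-free (loosely) guarded theory has a formulation on which resolution is as strong as any specification permits. On that formulation, **Sep** gives a superpolynomial speed-up exactly when G gives one over EF on the groundings. These results concern the existence of short refutations, and we give no strategy for finding them.

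Three questions remain. i) Can a terminating refinement by orderings and selection retain the strength of EF? ii) For which $N$ is $\mathrm R(N)\equiv\mathrm R(N^*)$, and is this decidable? iii) Do the results extend to guarded clauses with equality? Our model constructions duplicate elements and so rely on its absence.

The appendices contain the proofs.

## Appendix A. Section 3: From clausal sets to propositional formulas

A structure can be *inflated* along any surjection onto its universe: pull back the relations, and choose arbitrary preimages for constants and function values. This preserves equality-free formulas. We may therefore assume that constants denote themselves.

**Lemma A.1.** *Every satisfiable finite set $N$ of loosely guarded clauses and query clauses has a finite model.*

*Proof.* We use [2, Theorem 1.6]: if $\varphi$ is a relational clique-guarded sentence, $q$ is a union of BCQs and $\varphi\land\lnot q$ is satisfiable, then it has a finite model. Constants can be allowed. Replace them by variables $\bar u$, append $\bar u$ to every atom, and enclose $\varphi$ and each disjunct of $q$ in $\exists\bar u(I(\bar u)\land\cdots)$, with $I$ new.

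For $0\le j\le w$, take all instances $C\sigma$ of loosely guarded clauses of $N$ such that $\sigma$ maps the variables of $C$ into $\{x_1,\dots,x_j\}\cup K$ and takes every $x_i$ as a value. Let $\chi_j(\bar x,\bar z)$ be their conjunction, with each compound term $t$ replaced by a variable $z_t$. With new predicates $J$ and $W_j$, let $\varphi$ be the conjunction of the sentences
$$\forall\bar y\,(P(\bar y)\to J(y_a,y_b)),\qquad \forall\bar x\,\Big(\bigwedge_{a,b\le j}J(x_a,x_b)\to\exists\bar z\,(W_j(\bar x,\bar z)\land\chi_j)\Big),$$
for all predicates $P$ of $N$, all positions $a,b$ and all $j$. This sentence is clique-guarded. A model of $N$ satisfies it when $J$ and the $W_j$ are full. So $\varphi$ and the query clauses have a finite model, which we inflate to make the constants distinct.

For each set $E$ of $j\le w$ elements outside $K$ with $E^2\subseteq J$, fix an enumeration $\bar x$ and witnesses $\bar z$. An expression $f(\bar e)$ whose entries outside $K$ form exactly $E$ corresponds to a unique term $t$ over $\bar x$ and $K$. If $z_t$ occurs in $\chi_j$, let its witness be the value of $f(\bar e)$. Choose all other function values arbitrarily.

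Consider a valuation that falsifies the negative flat literals of a loosely guarded clause. Its values outside $K$ form such a set $E$. By covering, all compound terms of the clause are evaluated by the witnesses for $E$. So the clause holds, by $\chi_j$. ∎

**Gluing.** Let $\Delta$ be disjoint from $K$. Consider a non-empty family of models $M_i$ of $N$. Suppose any two meet only within $K\cup\Delta$ and agree on all atoms over their common elements. Let $M$ have the union of their universes and relations. Each $M_i$ is then an induced relational substructure of $M$.

A set of elements outside $K$ is a *clique* if any two of them, possibly equal, occur together in a true atom. Suppose some subsets of $\Delta$, including all cliques in $\Delta$ of size at most $w$, are each assigned a member $M_i$ containing them, called their *home*. A subset of $M_i\setminus K$ that is not contained in $\Delta$ has home $M_i$. Evaluate $f(\bar e)$ in the home of the set of entries of $\bar e$ outside $K$. If there is no home, use a fixed constant.

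**Lemma A.2.** *$M$ satisfies the loosely guarded clauses of $N$.*

*Proof.* Suppose a valuation falsifies the negative flat literals of such a clause. Its values outside $K$ form a clique $E$ with $|E|\le w$. If $E$ has an element outside $\Delta$, that element belongs to just one $M_i$, and so $E\subseteq M_i$. Thus $E$ has a home in either case. By covering, all compound terms are evaluated there. So the clause has the same value in $M$ as in that model of $N$. ∎

**Pieces.** Suppose a valuation satisfies a conjunction $p$ of flat atoms in $M$. Assign each atom to one $M_i$ in which it holds. In the conjunction assigned to $M_i$, replace the variables valued in $K$ by those constants, and existentially quantify the variables valued outside $K\cup\Delta$. We call the resulting queries the *pieces* of the match.

Each piece holds in its $M_i$ at a tuple from $\Delta$. No quantified variable occurs in two pieces. Hence witnesses for the pieces, chosen independently in any structure, combine into a match of $p$.

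*Proof of Theorem 3.1.* For each description $\theta$ of $X$ such that $N\cup\theta$ is satisfiable, choose a finite model by Lemma A.1. Up to renaming, these are finitely many choices. By inflation, all of them have universe $K\cup X\cup(\{X\}\times\{1,\dots,m\})$ for a single $m$.

Let $\alpha$ be an assignment and $|X|\le w$. Let $\theta_X^\alpha$ be the largest description of $X$ whose ground instances over $X$ are all true under $\alpha$. If $\alpha$ satisfies $\mathrm{Gr}(X)$, then $N\cup\theta_X^\alpha$ is satisfiable by the choice of $k$, and we let $M_X^\alpha$ be its chosen model. Otherwise let $M_X^\alpha$ be a fixed structure on the same universe. In both cases $M_X^\alpha$ depends only on the constantly many atoms over $X$.

Give $X\subseteq\Delta$ the home $M_X^\alpha$. For $\bar e$ in $K\cup\Delta$, define $\langle P(\bar e)\rangle$ by (L2). For any other tuple, let it be a disjunctive normal form for the truth value of $P(\bar e)$ in the home of the tuple, and $0$ if there is no home. Let $\langle f(\bar e)=e\rangle$ likewise describe the value prescribed by gluing. Then (L1) and (L2) hold.

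Suppose $\alpha$ satisfies $\mathrm{Gr}(Y)$. For $X\subseteq Y$, the description $\theta_X^\alpha$ decides each flat atom over $X$ as $\alpha$ does. So the models $M_X^\alpha$ can be glued, and the result is the structure described on $U_Y$. By Lemma A.2 it satisfies the loosely guarded clauses.

Suppose it falsifies a query clause of $N$, and take the pieces of the match. A piece $p(\bar a)$ holds in some $M_X^\alpha$, so the query clause $\lnot p(\bar a)$ is not in $\theta_X^\alpha$. Hence $\alpha$ satisfies a ground instance of $p(\bar a)$ over $X$. These instances together falsify a clause of $\mathrm{Gr}(Y)$, which is a contradiction. This proves (L3). ∎

## Appendix B. Section 4: Equivalent specifications have interchangeable groundings

We first state the Ramsey theorem that we need, for finite relational structures. A structure is *irreducible* if any two distinct elements occur together in a tuple of some relation. A *completion* of $\mathbf C$ is an irreducible structure with a homomorphism from $\mathbf C$ that is an embedding on each irreducible substructure.

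A class is *Ramsey* if for all members $\mathbf A,\mathbf B$ and any finite number of colours there is a member $\mathbf C$ with this property: every colouring of the copies of $\mathbf A$ in $\mathbf C$ is constant within some copy of $\mathbf B$.

**Theorem** (Hubička and Nešetřil [11, Theorems 2.1 and 2.3, arXiv version]). *Let $\mathcal K$ be a hereditary class of finite linearly ordered structures with strong amalgamation. Suppose there is an $n$ such that a structure $\mathbf C$ has a completion in $\mathcal K$ whenever*

- *(a) it has a linearly ordered completion,*
- *(b) its irreducible substructures are in $\mathcal K$, and*
- *(c) its substructures with at most $n$ elements have completions in $\mathcal K$.*

*Then $\mathcal K$ is Ramsey.*

A *short query* is a flat conjunctive query in the signature of $N$ with at most $w$ variables, free and bound together. There are finitely many up to renaming, and the pieces of a short query are short.

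Let $M\models N$ and let $Y\subseteq M\setminus K$ be finite. The *profile* of $Y$ records which short queries hold at which tuples from $Y$. It includes the set $\tau$ of true closed short queries. Let $\mathcal K_\tau$ be the class of linearly ordered profiles with this $\tau$. We view them as structures with the order and one relation for each short query that has free variables.

**Lemma B.1.** *Each non-empty $\mathcal K_\tau$ has strong amalgamation and is Ramsey.*

*Proof.* The class is clearly hereditary.

*Amalgamation.* Let two members agree on their intersection $\Delta$. Realise them in models $M_1,M_2$ with $M_1\cap M_2=K\cup\Delta$. Atoms are short queries, so the models agree on common atoms. Glue them, with home $M_1$ for the subsets of $\Delta$.

Suppose a short query holds in the result $M$ at a tuple from $M_1$. Its piece in $M_2$ has its arguments in $\Delta$, so this piece also holds in $M_1$. Hence the query holds in $M_1$. The same argument applies with the roles exchanged. So $M$ preserves $\tau$ and both profiles.

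In particular $M$ satisfies the query clauses, and $M\models N$ by Lemma A.2. Any common extension of the two orders now gives a strong amalgam.

*The completion condition.* Take $n=w$, and let $\mathbf C$ satisfy (a)–(c). By (a), its irreducible substructures are its chains, and its order relation extends to a linear order.

For each chain $X$ with $0\le|X|\le w$, choose by (b) a model $M_X$ that realises it and $\tau$. Arrange that $M_X$ meets $\mathbf C$ in $X$ and that the models are otherwise disjoint outside $K$. A clique of their union that lies in $\mathbf C$ is a chain. So we can glue them, giving $X$ the home $M_X$. Call the result $M$.

We claim that a short query $p$ holds in $M$ at a tuple $\bar a$ from such a chain $X$ iff it holds in $M_X$. The direction from $M_X$ to $M$ is immediate. For the converse, a match in $M$ uses a set $Z$ of at most $w$ elements of $\mathbf C$, including $\bar a$. By (c), there is a completion map $g$ from the substructure on $Z$ to a member of $\mathcal K_\tau$, realised in some model $M'$.

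Every piece of the match is recorded in $\mathbf C$ or in $\tau$. So it holds in $M'$ at the image under $g$, and therefore $M'\models p(g\bar a)$. Since $g$ is an embedding on the chain $\bar a$, we get $M_X\models p(\bar a)$.

By the claim, the closed short queries true in $M$ are those in $\tau$. With Lemma A.2 this gives $M\models N$. The profile in $M$ of the universe of $\mathbf C$, with the extended order, is then a completion of $\mathbf C$ in $\mathcal K_\tau$. ∎

Write $\mathrm{Gr}'$ for the grounding of $N'$. Let $r$ bound the number of individuals in a clause of $\mathrm{Gr}(N',\mathcal D)$. This bound does not depend on $\mathcal D$. We regard the elements of profiles as individuals.

**Lemma B.2.** *Under the hypothesis of Theorem 4.1, each ordered profile $\mathbf B$ with at most $r$ elements has an assignment $\beta_{\mathbf B}$ to the $N'$-atoms over its universe $Y$ such that:*

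1. *$\beta_{\mathbf B}$ satisfies $\mathrm{Gr}'(Y)$ and the data atoms recorded by $\mathbf B$;*
2. *within each $\mathcal K_\tau$, the assignments commute with isomorphisms and with restriction to subsets.*

*Proof.* Fix $\tau$. By amalgamation over the empty set, some $\mathbf B_0\in\mathcal K_\tau$ contains a copy of each member with at most $r$ elements. Apply the Ramsey property once for each of their finitely many isomorphism types. This gives $\mathbf C\in\mathcal K_\tau$ in which every colouring of the subsets of size at most $r$, with a prescribed finite number of colours, depends only on the isomorphism type within some copy of $\mathbf B_0$.

The data atoms recorded by $\mathbf C$ form a dataset consistent with $N$, and hence with $N'$. So some assignment $\beta$ satisfies these atoms and the grounding of $N'$ over $\mathbf C$.

Colour $\{y_1<\dots<y_j\}$ by the restriction of $\beta$ to the atoms over this set, with $y_i$ renamed to $i$. The number of colours is bounded independently of $\mathbf C$. Take a copy of $\mathbf B_0$ as above, and read $\beta_{\mathbf B}$ off any copy of $\mathbf B$ inside it. Both properties follow. ∎

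*Proof of Theorem 4.1.* Fix a linear order on $\Delta$. For a short query $p$ and a tuple $\bar a$ from $\Delta$, let $\langle p(\bar a)\rangle$ be the disjunction, over all choices of witnesses in $U$, of the conjunction of the formulas for the atoms of $p$.

A *pattern* $\pi$ on $Y$ assigns a truth value to each $p(\bar a)$ with $\bar a$ from $Y$. Let $\langle\pi\rangle$ be the corresponding conjunction of formulas $\langle p(\bar a)\rangle$ and their negations. For an $N'$-atom $A$ define
$$\rho(A)=\bigvee\{\langle\mathbf B\rangle : \mathbf B\text{ is a profile on the individuals of }A,\ \beta_{\mathbf B}(A)=1\}.$$
Let $C\in\mathrm{Gr}(N',\mathcal D)$, and let $Y$ be its set of individuals. There are constantly many patterns $\pi$ on $Y$. So it suffices to derive $\langle\pi\rangle\to C\rho$ for each of them.

Suppose $\pi$ is a profile $\mathbf B$. By item 2 of Lemma B.2, $\langle\mathbf B\rangle$ forces $\rho(A)$ to have the value $\beta_{\mathbf B}(A)$ for each atom $A$ of $C$. This is propositional reasoning about constantly many formulas $\langle p(\bar a)\rangle$. Item 1 now gives $C\rho$, unless $C$ is a fact of $\mathcal D$ that $\mathbf B$ does not record. In that case $\langle\mathbf B\rangle$ contradicts the clause $C$ of $\mathrm{Gr}(N,\mathcal D)$, by (L2).

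Suppose $\pi$ is not a profile. We refute $\langle\pi\rangle$. Distinguish the polynomially many choices of witnesses for the queries that $\pi$ declares true. Each choice lies in some $U_Z$ with $Z\supseteq Y$ of bounded size. If the structure on $U_Z$ is a model of $N$ and the witnesses are correct, then some query that $\pi$ declares false holds within $U_Z$, since otherwise $\pi$ would be a profile. Locality derives this implication, which closes the case.

All these derivations have constant depth and polynomial size. For the last assertion of the theorem, substitute $\rho$ into an EF or G refutation of $\mathrm{Gr}(N',\mathcal D)$ and add the derivations. ∎

## Appendix C. Section 5: EF and G simulate the first-order calculi

We treat constants and individuals as nullary function symbols.

*Proof of Theorem 5.1, item 1.* We construct a Frege proof with substitution. For each term $t$ in the refutation, take propositional variables $t_e$ for $e\in U$. Let $\mathrm{Def}(t)$ say that exactly one $t_e$ is true and, if $t=f(t^1,\dots,t^j)$, that
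$$\textstyle\bigwedge_i t^i_{e_i}\land\langle f(\bar e)=e\rangle\to t_e\qquad\text{for all }\bar e,e .$$
Translate $P(t^1,\dots,t^j)$ as $\bigvee_{\bar e}(\bigwedge_i t^i_{e_i}\land\langle P(\bar e)\rangle)$, and let $C^\flat$ be the resulting translation of a clause $C$. For each clause of the refutation we prove
$$\mathrm{Gr}(N,\mathcal D)\land\bigwedge_{t\text{ a subterm of }C}\mathrm{Def}(t)\ \to\ C^\flat.\tag{3}$$

An input clause has boundedly many subterms. Distinguish their values, and close each of the polynomially many cases by locality or (L2).

To pass from $C$ to $C\sigma$, substitute $(t\sigma)_e$ for $t_e$. This turns $\mathrm{Def}(t)$ into $\mathrm{Def}(t\sigma)$ or a conjunct of it. On instantiated premises, **Res** and **Fact** are propositional inferences.

It remains to remove the hypotheses $\mathrm{Def}(t)$ for terms absent from the conclusion. Take a largest such $t$. Its variables occur only in $\mathrm{Def}(t)$. If $t$ is a variable, substitute truth constants that select one element. Otherwise substitute $\bigvee_{\bar e}(\bigwedge_i t^i_{e_i}\land\langle f(\bar e)=e\rangle)$ for $t_e$. By (L1), the substituted hypothesis has a short proof from the $\mathrm{Def}(t^i)$.

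For the empty clause, (3) is the negation of the grounding. ∎

*Proof of item 2.* To simulate **Sep** in first-order logic, define $d(\bar x)\leftrightarrow\forall\bar y\,C$, where $\bar y$ lists the variables of $C$ not in $D$. Both conclusions then have short proofs from the premise. So $\mathrm{RS}(N)\le\mathrm{FO}(N)$.

Now take an $\mathrm{FO}(N)$-proof. By Avigad's theorem [1], nested explicit definitions of predicates can be eliminated in polynomial time in the presence of the axiom $\exists xy\;x\ne y$. Next replace function symbols by their graphs, with totality and uniqueness axioms. This standard translation is also polynomial.

The result is a relational proof with predicates of bounded arity. Its non-logical axioms, including the equality axioms for atoms, can be taken to be $\forall\exists$ sentences of bounded size.

Replace each variable $x$ by propositional variables $x_e$ for $e\in U$. Let $\langle x=e\rangle$ say that $e$ is the first element with $x_e$ true, or that $e$ is the last element and no such element exists. Translate an atom $Q(\bar x)$, where $Q$ may be a graph or equality, as $\bigvee_{\bar e}(\bigwedge_i\langle x^i=e_i\rangle\land\langle Q(\bar e)\rangle)$. Translate each quantifier as a block of $|U|$ propositional quantifiers.

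Propositional axioms and modus ponens translate directly. Since all terms are variables, each quantifier axiom or rule takes $|U|$ quantifier inferences of G.

For a formula $\varphi(\bar x)$ of bounded size, let $\varphi_{\bar e}$ be its expansion at $\bar e$ into conjunctions and disjunctions over $U$. By induction on $\varphi$, G has polynomial-size proofs that $\bigwedge_i\langle x^i=e_i\rangle$ makes the translation of $\varphi$ equivalent to $\varphi_{\bar e}$. So it suffices to derive the expansions of the non-logical axioms from the grounding.

For facts this follows from (L2). For any other axiom, fix values of the universal variables. They lie in some $U_Y$ with $|Y|$ bounded, where $Y$ includes any individual named in the axiom. The axiom holds on $U_Y$ whenever that structure is a model of $N$, so locality applies. ∎

*Proof of item 3.* Let $\nu$ map the variables of a clause $C$ to $U$. By (L1) and the depth bound, the value of a literal $L$ under $\nu$ is expressed by a constant-size formula $\langle L\rangle_\nu$. We derive $\bigvee_{L\in C}\langle L\rangle_\nu$ for each of the at most $|U|^\ell$ valuations.

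Input clauses follow by locality or (L2). Inferences on instantiated premises are propositional.

To pass from $C$ to $C\sigma$ under $\nu$, distinguish the constantly many possible values $\nu'(x)$ of the terms $x\sigma$. In each case, the implication from $\langle L\rangle_{\nu'}$ to $\langle L\sigma\rangle_\nu$ has a constant-size proof. Apply these implications to the line for $C$ and $\nu'$. ∎

## Appendix D. Section 6: Handling Boolean formulas as query clauses

We pass through an intermediate calculus. Its formulas are built from variables, $0$, $1$ and ground atoms, using $\land,\lor,\to,\forall,\exists$. No ground atom may occur under a quantifier. We write $\lnot A$ for $A\to0$ and ignore the names of bound variables.

A *line* is a finite set of signed formulas $A{:}c$. It asserts that they cannot all hold. The axioms are:

- **Id**: $\{A{:}0,\ A{:}1\}$.
- **Const**: $\{c:1-c\}$.
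- **Gate**: $\{A\circ B{:}c,\ A{:}a,\ B{:}b\}$ for $c\ne a\circ b$.
- **Exp**: $\{A{:}c,\ A^\circ{:}1-c\}$ for quantified $A$.

The rules are weakening, substitution of $0$ or $1$ for a free variable, and cut, which derives $\Gamma$ from $\Gamma\cup\{A{:}0\}$ and $\Gamma\cup\{A{:}1\}$. The line of a ground clause gives sign $0$ to its positive atoms and sign $1$ to its negative atoms.

**Lemma D.1.** *From a G refutation of a set $\Phi$ of ground clauses, one can compute in polynomial time a derivation of the empty line from the lines of $\Phi$. From an EF refutation one can compute such a derivation without quantifiers.*

*Proof.* Represent a sequent by giving sign $1$ to its antecedent and sign $0$ to its succedent. A propositional rule is simulated by constantly many cuts on the formulas and connectives displayed in its schema. Each case closes by a premise or an axiom.

We next derive, for all $b,c$,
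$$\{\,C{:}c,\ \ B[C/z]{:}b,\ \ B[c/z]{:}1-b\,\}\tag{4}$$
by induction on $B$.

- If $B$ is a leaf, the line contains **Id** or **Const**.
- If $B=B_1\circ B_2$, cut on the four formulas $B_i[C/z]$ and $B_i[c/z]$. Each case closes by the induction hypothesis or by **Gate**.
- If $B=Qy\,B'$, choose $y$ different from $z$ and not free in $C$. Take the lines for $B'$ and substitute $0$ and $1$ for $y$. The previous case gives the lines for $B^\circ$, and cuts with **Exp** give those for $B$.

Each subformula is treated once, so the derivation has polynomial size.

From $\Gamma\cup\{B[C/z]{:}1\}$, cuts with (4) and a cut on $C$ give $\Gamma\cup\{B[0/z]{:}1,\ B[1/z]{:}1\}$. Then **Gate** and **Exp** give $\Gamma\cup\{\forall zB{:}1\}$. From $\Gamma\cup\{B[y/z]{:}0\}$ with an eigenvariable $y$, substitution gives $\Gamma\cup\{B[c/z]{:}0\}$ for both $c$, and hence $\Gamma\cup\{\forall zB{:}0\}$. The rules for $\exists$ are dual. This simulates G.

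For quantifier-free $B$, the line $\{B{:}b\}$ gives $\{B[c/z]{:}b\}$ for both $c$. Cuts with (4) and a cut on $C$ then give $\{B[C/z]{:}b\}$. So the quantifier-free calculus simulates Frege with substitution, and hence EF.

In either case we obtain $\{\bigwedge\Phi{:}1\}$, first with variables in place of the ground atoms and then, by the derived substitution rule, with the atoms themselves. The lines of $\Phi$ give $\{\bigwedge\Phi{:}0\}$ by propositional steps. A final cut gives the empty line. ∎

We now build the first-order derivation. Consider clauses that do not mention the predicates of (B0) and whose compound terms are ground. Call such a clause $E$ *available* if $\widehat{E'}$ has been derived for some $E'\subseteq E$. The clauses (B1)–(B5) are available at the start.

**Lemma D.2.** *At polynomial cost, **Res** and **Fact** close the available clauses under weakening, substitution of variables, $0$ or $1$ for variables, and propositional resolution.*

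*Proof.* Weakening costs nothing. To put $x:=c$, resolve $\lnot\mathit{Bool}(x)$ with $\mathit{Bool}(c)$.

To identify $x$ and $y$, use (B0) to replace $\lnot\mathit{Bool}(x)$ first by $\lnot\mathit{Bool}_1(x)\lor\lnot\mathit{Bool}_2(x)\lor H(x)$, and then by $\lnot\mathit{Bool}(x)\lor H(x)$. Do the same for $y$. Factor $H(x)$ with $H(y)$, and resolve the remaining $H$-literal away.

For resolution, if one of the derived subclauses lacks the pivot, we are done by weakening. Otherwise rename the premises apart, apply **Res**, and identify each renamed variable with its original. Remove $\lnot\mathit{Bool}(x)$, for each $x$ that occurs nowhere else, by putting $x:=0$. ∎

We use this lemma tacitly. The *translation* of a line $\Gamma$ is $\bigwedge_{A:c\in\Gamma}[A{:}c]\Rightarrow\bot$. Two copies of $[A{:}c]$ can always be merged by identifying their private variables.

A ground atom or quantified formula $A$ is *ready* if $V_A(v)$ has been defined as a single atom, and both $V_A(0)\lor V_A(1)$ and the translation of **Id** for $A$ are available. A formula built by connectives from ready formulas, variables, $0$ and $1$ is also ready.

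**Lemma D.3.** *Let $A$ be ready, and let $E$ contain no inner variable of $V_A$. If $V_A(0)\Rightarrow E$ and $V_A(1)\Rightarrow E$ are available, then $E$ can be made available at polynomial cost.*

*Proof.* Use induction on $A$. If $V_A$ is a single atom, resolve with $V_A(0)\lor V_A(1)$. For a variable or constant, this clause comes from (B1) and (B2).

If $A=A_1\circ A_2$, give both clauses the same inner variables and resolve them with (B2). This yields
$$V_{A_1}(u)\land V_{A_2}(u')\land\mathit{Pair}(u,u')\Rightarrow E .$$
Putting $u:=c$ and using (B1) gives $V_{A_1}(c)\land V_{A_2}(u')\Rightarrow E$ for both $c$. The induction hypothesis for $A_1$ gives $V_{A_2}(u')\Rightarrow E$. Put $u':=0$ and $u':=1$, and apply the hypothesis for $A_2$. Each subformula is treated once. ∎

**Lemma D.4.** *For ready formulas, the translations of **Id**, **Const** and **Gate** can be made available, and cut can be simulated, at polynomial cost.*

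*Proof.* For cut, put $u:=c$ in $[A{:}c]$, resolve with $\mathit{Is}_c(c)$, and apply Lemma D.3. **Const** follows from (B4) and (B1).

For **Id** on a variable or constant $t$, (B4) refutes $[t{:}0]\land[t{:}1]\land\mathit{Is}_a(t)$ for each $a$. Then (B3) removes the last conjunct.

Suppose **Id** is available for $A$ and $B$. For $A$ it reads $V_A(u)\land\mathit{Is}_{1-a}(u)\land[A{:}a]\Rightarrow\bot$. With (B3) this gives
$$V_A(u)\land\mathit{Gate}_\circ(u,u',v)\land[A{:}a]\Rightarrow\mathit{Is}_a(u).$$
There is a similar clause for $B$. Resolving both with (B4) gives **Gate**. Finally, **Id** for $A\circ B$ follows from **Gate** by cuts on $A$ and $B$. ∎

The *shape* of a quantified formula is obtained by replacing its leaves that are constants or free variables by distinct variables $x_1,x_2,\dots$, from left to right. We define $V$ once for each shape and extend it to instances by substitution. Then $V$ commutes with substitution of variables and constants. So the substitution rule on lines is simulated by Lemma D.2, and every instance of a ready shape is ready.

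**Lemma D.5.** *Given a finite set of formulas, one can make all their quantified subformulas ready, and make the translations of their **Exp** axioms available, by a polynomial-size derivation from $\mathcal B$. It applies **Sep** once per shape, each time to a query clause.*

*Proof.* Treat the shapes in order of size. Let $\mathbf 2$ be the model of $\mathcal B$ on $\{0,1\}$ in which $\mathit{Is}$, $\mathit{Gate}$ and $\mathit{Ne}$ have their intended meanings, $H$ is empty and the other predicates are full. We expand $\mathbf 2$ by each new definer and maintain two invariants:

- All clauses derived so far are true in $\mathbf 2$.
- For every ready formula $B$ and all values of its free variables, $V_B(v)$ holds in $\mathbf 2$ when $v$ and the inner variables take the truth values of the corresponding subformulas.

Let $A$ be the next shape. The quantified subformulas of $A^\circ$ have smaller shapes, so $A^\circ$ is ready. Resolving the translation of **Id** for $A^\circ$ with the first two clauses of (B5) makes (1) available. Thus we have derived $\widehat E$ for some
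$$E=(F_1\land F_2\Rightarrow\bot),\qquad F_1\subseteq V_{A^\circ}(v),\qquad F_2\subseteq V_{A^\circ}(v')\land\mathit{Ne}(v,v').$$

*The rule applies.* The conjunction $F_2$ contains $\mathit{Ne}(v,v')$. Otherwise the values in the second invariant would falsify $\widehat E$ in $\mathbf 2$. Also $F_1$ contains the top gate $\mathit{Gate}_\circ(u,u',v)$. Otherwise the same values, with $v$ changed to $1-v'$, would falsify $\widehat E$. Hence $v$ is shared, $u$ occurs only in $F_1$, and $v'$ occurs only in $F_2$. The other shared variables $\bar y$ are free variables of $A$.

For each shared variable $x$, use (B0) to replace $\lnot\mathit{Bool}(x)$ by $\lnot\mathit{Bool}_1(x)\lor\lnot\mathit{Bool}_2(x)$. Put $\lnot\mathit{Bool}_i(x)$ on the side of $F_i$, and put each remaining $\mathit{Bool}$-literal on the side of its variable. Apply **Sep** to this query clause, with the positive definer on the first side. Then convert the $\mathit{Bool}_i$-literals back. Both clauses of (2) are now available.

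Put $V_A(v)=d(\bar y,v)$. Interpret $d$ in $\mathbf 2$ as the projection of $F_1$ onto $\bar y,v$. This preserves both invariants.

*The shape is ready.* Put $v:=0$ and $v:=1$ in the first clause of (2). Lemma D.3 for $A^\circ$ gives $V_A(0)\lor V_A(1)$.

Put $v':=1-c$ in the second clause of (2), and use the last clause of (B5). This gives $[A{:}c]\land V_{A^\circ}(1-c)\Rightarrow\bot$. From **Id** for $A^\circ$ we also get $V_{A^\circ}(c)\land[A^\circ{:}1-c]\Rightarrow\bot$. Lemma D.3 combines these into **Exp**. A cut on $A^\circ$ between the two **Exp** lines gives **Id** for $A$.

The arity of $d$ is at most the number of leaves of $A$ plus one. So $V_B$ has $O(|B|)$ symbols for every formula $B$, and each shape costs polynomially many symbols. ∎

The *possible* atoms form the least set with this property: if it contains the negative atoms of a clause of $\mathrm{Gr}(N,\mathcal D)$, it contains the positive atoms too. Let $\Phi$ consist of the clauses of the grounding all of whose atoms are possible.

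**Lemma D.6.** *A polynomial-size derivation from $N^*\cup\mathcal D$ by **Res** and **Fact** makes all possible atoms ready and the translations of the lines of $\Phi$ available.*

*Proof.* Derive $A^\diamond$ for each possible atom $A$, in the order in which these atoms are generated. For facts use (I1). Otherwise resolve a clause (I2) with earlier units. Since $\gamma$ contains all variables of that clause, the result is exactly $A^\diamond$.

Resolving $A^\diamond$ with (I3)–(I5) makes these clauses available:
$$V_A(0)\lor V_A(1),\qquad [A{:}1]\Rightarrow A,\qquad [A{:}0]\land A\Rightarrow\bot .$$
The last two resolve to **Id**, so $A$ is ready.

Let $C\theta\in\Phi$ with $C\in N\cup\mathcal D$. Resolve each literal $L$ of $C$ in turn with the second or third clause above for the atom of $L\theta$. Each unifier is a restriction of $\theta$. After merging duplicate copies, the translation of the line of $C\theta$ is available. ∎

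*Proof of Theorem 6.2.* Since $N\subseteq N^*$, for equivalence it suffices to turn a model $M$ of $N\cup\mathcal D$ into a model of $N^*\cup\mathcal D$. Inflate $M$ to $M\times\{0,1\}$. Interpret each $c\in\{0,1\}$ by an element with second coordinate $c$, and pull back the predicates of $\mathcal B$ from $\mathbf 2$ along the second coordinate. Let each $P^\diamond$ be full. Let $\mathit{Val}_P(\bar x,v)$ hold when the second coordinate of $v$ is the truth value of $P(\bar x)$. All new clauses then hold.

Now take an EF or G refutation of the grounding. Every clause outside $\Phi$ has a negative atom that is not possible. So substituting $0$ for the atoms that are not possible yields a refutation of $\Phi$. Apply Lemma D.1 to it.

If the resulting derivation has quantifiers, first apply Lemma D.5 to its formulas. Then apply Lemma D.6. All formulas are now ready, and Lemmas D.2 and D.4 translate the derivation line by line. The empty line translates to the empty clause.

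Every step takes polynomial time. **Sep** occurs only in Lemma D.5, so it is not used in the case of EF. ∎

## Appendix E. Section 7: Querying GF and LGF

*Proof of Theorem 7.2.* Let $\tau_n$ be the Tseitin contradiction on a 3-regular expander with $n$ vertices. It is a 3-CNF with $4n$ clauses. It has polynomial-size EF refutations, obtained by adding up its parity constraints as in [19]. It requires resolution refutations of size $2^{\Omega(n)}$ [5]. For each fixed depth it requires Frege refutations of size $2^{n^{\Omega(1)}}$ [4].

The data signature has ternary predicates $R_{s,j}$, for each pattern $s$ of three signs and each $j\in\{1,\dots,16\}$. Let $N_0$ consist of the guarded clauses
$$\lnot R_{s,j}(x,y,z)\lor\pm T(x)\lor\pm T(y)\lor\pm T(z),$$
with the signs given by $s$.

Each clause of $\tau_n$ shares variables with at most 15 others. Colour the clauses with 16 colours so that clauses sharing a variable get different colours. Regard the variables of $\tau_n$ as individuals. For each clause with signs $s$, colour $j$ and variables $a,b,c$, put $R_{s,j}(a,b,c)$ into $\mathcal D_n$.

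*Item 1.* The grounding yields $\tau_n$ by one unit resolution step per clause. Apply Theorem 6.2.

*Item 2.* Theorems 5.1 and 4.1 turn an $\ell$-bounded refutation into a constant-depth Frege refutation of $\mathrm{Gr}(N_0,\mathcal D_n)$, with polynomial overhead. Set the $R$-atoms in $\mathcal D_n$ to true and all other $R$-atoms to false. This leaves a constant-depth refutation of $\tau_n$, and [4] applies.

*Item 3.* We define the *admissible* ground instances of the clauses in a refutation, regarding an instance as a map on literals.

- A fact is its own admissible instance.
- An instance of a clause of $N_0$ is admissible if its $R$-atom is in $\mathcal D_n$.
- An instance of a conclusion is admissible if it comes from a ground instance of the inference whose premises are admissible.

We claim that two admissible instances of a clause that agree on one literal are equal. For clauses of $N_0$ this holds because each individual occurs in at most one fact of each predicate. For a conclusion, one literal determines the instance of the premise it came from. In the case of **Res**, this determines the resolved atom, and hence the instance of the other premise. So the claim follows by induction.

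Only $O(n)$ ground literals occur in admissible instances. Hence each clause has $O(n)$ admissible instances.

The empty clause has one. To see this, unfold the refutation into a tree and ground it from the root. Each negative $R$-literal at a leaf is eventually resolved upon. The only positive $R$-literals in the refutation are facts of $\mathcal D_n$. So all leaves are admissible, and therefore so is the root.

Thus a refutation with $h$ clauses gives a propositional refutation, by resolution and weakening, with $O(nh)$ clauses. Setting the facts to true leaves a refutation of $\tau_n$. By [5], $h=2^{\Omega(n)}$. ∎
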